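# Exact Single Linkage Clustering of Randomly Projected Data in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Orthogonal Vectors Hypothesis, the exact single linkage clustering (SLC) and the Euclidean minimum spanning tree (MST) of $N$ points require $N^{2-o(1)}$ time once the dimension grows with $N$. We show that a random projection removes this hardness from every input. Let any point set of polynomial spread be projected onto $k$ Gaussian lines. We compute the exact SLC and MST of the image in expected time $2^{O(k)}N\log^3N$, which is $N^{1+o(1)}$ whenever $k=o(\log N)$. At the Johnson–Lindenstrauss dimension $k=\varepsilon^{-2}\ln N$, for fixed $\varepsilon$, we compute them in expected time $N^{2-\Omega(\varepsilon)}$. Under the same hypothesis, the saving in the exponent must vanish with $\varepsilon$. The algorithms see only the projected points and have no data-dependent parameters.

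## 1 Introduction

A common way to cluster high-dimensional data is to project it onto a few random lines and to cluster the result. The projection makes each distance cheap, but there are still $\binom N2$ distances. For exact SLC, a small dimension alone is of little help. The problem is conditionally quadratic in every unbounded dimension [18].

Schneider and Vlachos [19] asked whether random projections can also remove the factor $N^2$ while keeping a guarantee on the outcome. Their running time depends on a parameter $B$, which counts the points lying within a multiple of the length of an MST edge from its endpoint. This parameter equals $N$ already for two well-separated clusters. If the output must be the exact dendrogram of the original points, the hardness results show that some such dependence is unavoidable.

We ask instead for the exact dendrogram of the *projected* points, which is what the project-then-cluster pipeline returns. We prove that no density assumption is then needed. For inputs of polynomial spread, and apart from the cost of projecting, our results are as follows.

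- **Few lines.** A deterministic algorithm computes the exact SLC and MST of a projection onto $k$ lines in expected time $2^{O(k)}N\log^3N$ (Theorem 6.2). Near-linear time was previously known only for $k\le3$.
- **Logarithmically many lines.** For $k=\varepsilon^{-2}\ln N$, the projection preserves all distances, and hence all merge heights, up to a factor $1\pm O(\varepsilon)$. We compute its exact SLC and MST in expected time $N^{2-\Omega(\varepsilon)}$ (Theorem 6.4). To our knowledge, no truly subquadratic bound was known for any unbounded $k$. Conditionally, $O(\log N)$ lines is the limit (Theorem 7.1).
- **Small perturbations.** In fixed dimension $d$, a single random linear map within distance $\sigma$ of the identity suffices. The exact MST of the image takes expected time $O(\sigma^{-d/2}N\log^2(N/\sigma))$ (Corollary 6.3).

### 1.1 Overview

Exact clustering is harder than approximate clustering because of *near-ties*: pairs that a fast estimate cannot tell apart from the best pair. A random projection obviously breaks exact ties. However, it may leave gaps that are polynomially small in $N$, far below the precision of fast estimates. The perturbations of different pairs are also strongly dependent, since they all come from one matrix.

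We therefore count near-ties. Section 4 partitions the data into pieces on which distances can be estimated quickly. Section 5 proves three bounds on the expected number of near-ties, each matched to the precision of one such estimate. Section 6 gives algorithms that inspect only these near-ties.

## 2 Related Work

For fixed $k$, the MST of $N$ points in $\mathbb R^k$ can be computed in time $N^{2-2/(\lceil k/2\rceil+1)+o(1)}$ [1]. Cheng, Mo and Ding [7] recently obtained near-linear time for $k=3$. Like us, they test groups of points in bulk and charge the remaining work to nearly tight pairs. Their count is a worst-case one, specific to three dimensions. Under the Orthogonal Vectors Hypothesis (OVH), the bichromatic closest pair, and hence the MST, needs $N^{2-o(1)}$ time in dimension $2^{O(\log^*N)}$, even for $O(\log N)$-bit coordinates [6]. Saha, Xu and Ye [18] extended the hardness to every constructible dimension $\omega(1)$.

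In high dimensions, subquadratic algorithms are known for *approximate* SLC [5, 11]. We borrow their scale-by-scale use of hashing. Narayanan et al. [15] study how many lines preserve the cost of the MST, whereas we study the time needed to find the tree after projecting.

From [19] we take the ideas of measuring difficulty by a local count and of using a perturbation to defeat unfavorable arrangements. Solving a perturbed input exactly is the principle of controlled perturbation [13] and of smoothed analysis [20]. Gaps between the best and second-best solutions under random perturbations are studied in [4].

The change of variables in Section 5.1 is modeled on Minty's parametrization of monotone operators [14]. Near-maximizers of Gaussian processes are studied in [10, 16], among others. We have not seen the counting bound of Theorem 5.4 elsewhere. Its proof rests on the reverse log-Sobolev inequality of [2].

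## 3 Preliminaries

The input $\mathcal P\subset\mathbb R^d$ consists of $N$ distinct points, where $N$ exceeds a suitable constant. Its *spread* $\Phi$ is the ratio of its largest to its smallest distance. The projection $G$ is a $k\times d$ matrix with independent $N(0,1/k)$ entries, drawn after $\mathcal P$ is fixed.

| Symbol | Meaning |
|---|---|
| $\lvert P-Q\rvert$ | original distance |
| $D(P,Q)$ | projected distance $\lvert GP-GQ\rvert$ |
| $\lVert\cdot\rVert$ | Frobenius norm |
| $\Lambda$ | $\log(kN\Phi)$ |
| $\tilde O(\cdot)$ | hides factors $(k\Lambda)^{O(1)}$ |
| $\varepsilon,\ \xi,\ \eta$ | $\sqrt{(\ln N)/k},\quad 6\varepsilon,\quad 10^{-12}\varepsilon$ |

An *$r$-cluster* is a connected component of the graph of pairs with $D(P,Q)\le r$. The SLC is the family of all $r$-clusters. It can be read off an MST in $O(N\log N)$ time.

We use a real RAM with floors and square roots, and we omit the $O(dkN)$ time spent on projecting. *Whp* means with probability $1-N^{-c}$ for any desired constant $c$. Each algorithm is interleaved with Prim's $O(kN^2)$ algorithm. Events of probability $O(1/N)$ can therefore be ignored in expected running times.

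We use three known results. The first is a form of the Johnson–Lindenstrauss lemma [12].

**Theorem 3.1.** *Let $\mathcal E$ be the event that $(1-\xi)|z|\le|Gz|\le(1+\xi)|z|$ for every $z$ in the span of any two differences of input points. Then $\Pr[\mathcal E]\ge1-N^{-4}$.*

Indeed, on a fixed plane the singular values of $G$ lie in $1\pm(\sqrt2+t)/\sqrt k$, except with probability $2e^{-t^2/2}$ [9]. Take $t=4\sqrt{\ln N}$ and apply a union bound.

**Theorem 3.2** ([8, 11]). *There is a constant $c_1>0$ such that the following hold in $\mathbb R^k$ for $0<\gamma\le1$.*

*(a) For $R>0$ and $0<q<1/2$ there is a random hash function, computable in time $O(k\log(1/q))$, with two properties. Points at distance at most $R$ collide with probability at least $c_1q^{1-c_1\gamma}$. Points at distance at least $(1+\gamma)R$ collide with probability at most $q$.*

*(b) A set of $s\le N$ points can be preprocessed in time $s^2$ so that a $(1+\gamma)$-approximate nearest neighbor of a fixed query is found whp in time $s^{1-c_1\gamma}$. Both bounds omit factors polynomial in $k$, $1/\gamma$ and $\log N$.*

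**Theorem 3.3** ([2, Theorem 1]). *Let $X$ have density $e^{-\psi}$ on $\mathbb R^m$, where $\psi$ is smooth and $I\preceq\nabla^2\psi\preceq CI$ for some $C$. Then its differential entropy satisfies*
$$h(X)\le\tfrac m2\ln(2\pi e)-\tfrac12\,\mathbb E\ln\det\nabla^2\psi(X).$$

## 4 Partitioning of Data

For small $k$ we use grids. A *$\delta$-cell* is a half-open cube of the grid of side $\delta/\sqrt k$ in $\mathbb R^k$, so it has diameter $\delta$. By comparing volumes, a ball of radius $t\delta$ with $t\ge1$ meets at most $(9t)^k$ such cells.

For large $k$ we partition by local density. Split $\mathcal P$ by index into *blocks* of between $\sqrt N$ and $2\sqrt N$ points. Put $s_1=\lceil N^{0.01}\rceil$ and $s_2=\lceil N^{0.25}\rceil$. Let $\rho_i(Q)$ be the smallest projected radius at which the closed ball around $Q$ contains $s_i$ points of the block of $Q$. Define $\rho_i^\circ(Q)$ in the same way from the original distances. Both functions are 1-Lipschitz within a block, each in its own metric. On $\mathcal E$ we have $\rho_i/\rho_i^\circ\in[1-\xi,1+\xi]$.

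**Lemma 4.1.** *The following hold for $\rho_i$ with projected distances, and for $\rho_i^\circ$ with original distances.*

*(a) Any set of points with $\rho_i\le t$ can be partitioned into at most $N/s_i$ sets of diameter at most $4t$, each inside one block.*

*(b) A ball of radius $t/2$ contains fewer than $s_i$ points with $\rho_i>t$ from each block.*

*Proof.* (a) In each block, greedily choose a maximal subset of the given points with pairwise distances above $2t$. Assign every point to a chosen point within distance $2t$. The balls of radius $t$ around the chosen points of a block are disjoint, and each contains at least $s_i$ points of that block.

(b) Otherwise one of these points would have $s_i$ points of its block within distance $t$. ∎

For each power of two $\delta$, apply (a) to the points with $\delta/2<\rho_1\le\delta$. Cut the resulting sets into as few pieces of at most $s_1$ points as possible. We call the pieces *groups*. A group $\mathcal U$ has *scale* $\delta_{\mathcal U}=\delta$ and diameter at most $4\delta_{\mathcal U}$. If $O(\Lambda)$ scales occur, there are $O(\Lambda N/s_1)$ groups. They are found in time $\tilde O(N^{3/2})$ from the distances inside the blocks.

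**Lemma 4.2.** *Let $\eta\le1$. A group $\mathcal U$ can be preprocessed in time $\tilde O(s_1^2)$ for the following query. Given $P$ with $D(P,\mathcal U)\ge100\delta_{\mathcal U}$, it returns in time $\tilde O(s_1^{1-\Omega(\eta)})$ a point $Q_{\mathcal U}\in\mathcal U$ that whp satisfies*
$$D(P,Q_{\mathcal U})\le D(P,\mathcal U)+\eta\,\delta_{\mathcal U}.$$

The error is proportional to the scale of the group, however far away $P$ is. The proof uses the standard lifting for inner product search [3].

*Proof.* Move a point of the group to the origin and scale so that $4\delta_{\mathcal U}=1$. Let $y$ be the query and let $R=|y|\ge25$. Lift the group points $q$ and the query to
$$\tilde q=\bigl(q,\ |q|^2,\ \sqrt{2-|q|^2-|q|^4}\bigr),\qquad\tilde y=\bigl(y/R,\ -1/(2R),\ 0\bigr).$$
Then $|\tilde y-\tilde q|\le2.5$, and $|\tilde y-\tilde q|^2-|y-q|^2/R$ does not depend on $q$. A $(1+\gamma)$-approximate nearest neighbor of $\tilde y$ therefore minimizes $|y-q|^2$ up to an additive error $19\gamma R$. Since $|y-q|\ge R-1$, it minimizes $|y-q|$ up to $10\gamma=40\gamma\delta_{\mathcal U}$. Apply Theorem 3.2(b) with $\gamma=\eta/40$. ∎

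## 5 Data Properties

This section bounds three kinds of near-ties. Each bound holds for every input.

### 5.1 Tight points

**Definition 1.** Let $0<\delta\le r$. A point $Q$ is *$(r,\delta)$-tight* for $P$ if $r<D(P,Q)\le3r$ and
$$D(P,Q)^2\le D(P,T)^2+6\delta^2\quad\text{for all }T\in\mathcal P\text{ with }D(Q,T)\le r.$$
Let $B(P,r,\delta)$ be the number of $\delta$-cells that contain a tight point.

If the projected points fill a sphere around $P$, this number is about $(r/\delta)^{k-1}$. We show that its expectation has a bound independent of $r/\delta$, $N$ and $d$. The idea is to move $G$ in the direction that favors a given near-tie. Near-ties that lie far apart then lead to different matrices.

Move $P$ to the origin and lay a grid there. Each of its cells meets at most $2^k$ cells of the original grid. Divide the other points into $O(\log2\Phi)$ classes by norm. Fix one class $\mathcal V$, and rescale all lengths so that $1/2<|v|\le1$ on $\mathcal V$. Let
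$$0<\lambda\le1/20,\qquad\theta=\lambda/100,\qquad K=\sqrt{6/\theta},$$
and assume for now that $K\delta\le r/100$.

A *site* is the center $c$ of a $\delta$-cell with $0.99r\le|c|\le3.01r$. For a matrix $G$, the *winner* at $c$ is the point that minimizes $|Gv-\theta c|$ among the $v\in\mathcal V$ with $|Gv-c|\le r/2$. Ties are broken by index. Let $E(c,v)$ be the set of matrices for which $v$ is the winner at $c$ and $|Gv-c|\le K\delta$. Define
$$\Psi_{c,v}(G)=G-\lambda\,(Gv-\theta c)\,v^{\top}.$$
For $G\in E(c,v)$, the vector $x=Gv-\theta c$ lies within $r/100$ of $(1-\theta)c$. Hence
$$0.9r\le|x|\le3.02r,\qquad\langle x,Gv\rangle=|x|^2+\theta\langle x,c\rangle\ge|x|^2.\tag{1}$$

**Lemma 5.1.** *(a) If $v_0\in\mathcal V$ is tight under $G$, then the center $c$ of the cell of $Gv_0$ is a site, and $G\in E(c,v)$ for some $v$.*

*(b) Every matrix $Z$ lies in at most $O(K)^k$ of the sets $\Psi_{c,v}(E(c,v))$.*

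*Proof.* (a) We have $|Gv_0-c|\le\delta$, so $c$ is a site and has a winner $v$. Since $|Gv-Gv_0|\le r$, tightness gives $|Gv_0|^2\le|Gv|^2+6\delta^2$. Compare $z=Gv$ with $z=Gv_0$ in the identity
$$|z-\theta c|^2=(1-\theta)|z|^2+\theta|z-c|^2-\theta(1-\theta)|c|^2.$$
This yields $\theta|Gv-c|^2\le\theta\delta^2+6(1-\theta)\delta^2\le6\delta^2$, as required.

(b) Suppose that $Z=\Psi_{c,v}(G)=\Psi_{c',w}(G')$, where $G\in E(c,v)$, $G'\in E(c',w)$ and $|c-c'|\le r/10$. Put
$$x=Gv-\theta c,\qquad y=G'w-\theta c',\qquad\Delta=xv^\top-yw^\top,\qquad z=\theta(c'-c).$$
Then $G-G'=\lambda\Delta$ and $\|\Delta\|\le6.04r$. Consequently
$$|Gw-c|\le\lambda\|\Delta\|+K\delta+r/10\le r/2,$$
and likewise $|G'v-c'|\le r/2$. So $w$ competes at $c$ under $G$, and $v$ competes at $c'$ under $G'$. The definition of the winners gives
$$|x|\le|y+\lambda\Delta w+z|,\qquad|y|\le|x-\lambda\Delta v-z|.\tag{2}$$
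Square these inequalities and add them. Since $\langle x,\Delta v\rangle-\langle y,\Delta w\rangle=\|\Delta\|^2$, we obtain
$$\lambda\|\Delta\|^2\le|x-y|\,|z|+(\lambda\|\Delta\|+|z|)^2.\tag{3}$$

Next we bound $|x-y|$. Let $x_\perp$ be the component of $x$ orthogonal to $y$. Projecting the columns of $\Delta$ onto $y^\perp$ gives the matrix $x_\perp v^\top$, so $|x_\perp|\le2\|\Delta\|$. By (2), the norms of $x$ and $y$ differ by at most $\lambda\|\Delta\|+|z|$. Also $\langle x,y\rangle>0$, by (1) and $|x-y|\le0.12r$. Therefore
$$|x-y|\le\bigl||x|-|y|\bigr|+2|x_\perp|\le5\|\Delta\|+|z|.$$
Substituting into (3) gives $0.95\lambda\|\Delta\|^2\le5.1\|\Delta\||z|+2|z|^2$, which forces $\|\Delta\|\le6|z|/\lambda$.

If $c=c'$, then $\Delta=0$. Thus $G=G'$, and $v=w$ because the winner is unique. In general,
$$|x-y|\le31|z|/\lambda=0.31|c-c'|.$$
On the other hand, $|x-y|\ge(1-\theta)|c-c'|-2K\delta$. Hence $|c-c'|\le3K\delta$.

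Finally, cover the sites by $2^{O(k)}$ sets of diameter $r/10$. Within each set, the pairs $(c,v)$ that reach $Z$ have distinct sites, all within $3K\delta$ of each other. There are $O(K)^k$ such sites. ∎

Besides Gaussian projections, we consider *$\sigma$-perturbations* for $0<\sigma\le1/2$. Here $k=d$ and $G=I+\sigma U$, where $U$ has independent entries uniform in $[-1/d,1/d]$. Such a map changes each distance by a factor in $[1-\sigma,1+\sigma]$.

**Theorem 5.2.** *For a Gaussian projection, $\mathbb E\,B(P,r,\delta)\le2^{O(k)}\log2\Phi$. For a $\sigma$-perturbation, $\mathbb E\,B(P,r,\delta)\le(2d)^{O(d)}\sigma^{-d/2}$.*

By Lemma 5.1, it is enough to check that the maps $\Psi_{c,v}$ do not shrink probabilities by much.

*Proof.* If $K\delta>r/100$, all tight points lie within $300K\delta$ of $P$ and occupy $O(K)^k$ cells. Otherwise, by Lemma 5.1(a), each class contributes at most $2^k\sum_{c,v}\Pr[E(c,v)]$ to the expectation. The map $\Psi_{c,v}$ is affine, with determinant $(1-\lambda|v|^2)^k\ge2^{-k}$.

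In the Gaussian case take $\lambda=1/20$. On $E(c,v)$, (1) gives
$$\|\Psi_{c,v}(G)\|^2=\|G\|^2-2\lambda\langle x,Gv\rangle+\lambda^2|x|^2|v|^2\le\|G\|^2.$$
The Gaussian density therefore does not decrease under the map, so $\Pr[E(c,v)]\le2^k\Pr[\Psi_{c,v}(E(c,v))]$. By Lemma 5.1(b), these probabilities sum to $2^{O(k)}$. Now sum over the classes.

For a perturbation take $\lambda=\sigma/(20d^3)$. The matrix $G$ is uniform in a cube of half-side $\sigma/d$. On the part of $E(c,v)$ inside this cube, (1) gives $|x|\le|Gv|\le3/2$. So $\Psi_{c,v}$ moves each entry by at most $\sigma/d^3$. All images lie in a concentric cube whose volume is larger by a factor $(1+d^{-2})^{d^2}\le e$. Lemma 5.1(b) now gives $\sum\Pr[E(c,v)]\le O(K)^d$, where $K=O(\sqrt{d^3/\sigma})$. Only $O(1)$ classes matter, since a tight point has original norm between $2r/3$ and $6r$. ∎

### 5.2 Critical pairs

For $k=\Theta(\log N)$, a factor $2^{O(k)}$ is too large, and we need different counts. In the rest of Section 5 we assume $\varepsilon\le10^{-10}$.

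**Definition 2.** A pair $\{P,Q\}$ is *$r$-critical* if its points lie in different $r$-clusters and $D(P,Q)\le(1+3\eta)r$.

**Theorem 5.3.** *Fix $r$ and $\mathcal W\subseteq\mathcal P$. Suppose that every ball of original radius $r/2200$ contains at most $m$ points of $\mathcal W$. Then the number $X$ of $r$-critical pairs in $\mathcal W$ satisfies $\mathbb E[X\mathbf 1_{\mathcal E}]=O(N^{1.76}m^{1/4})$.*

We again change variables, this time by stretching each pair along its own direction. The pairs that are critical after being stretched form a graph with few 4-cycles.

*Proof.* Let $\lambda=\varepsilon/1400$ and $\kappa=10^{-8}$. For a pair $e$ with difference vector $v$, let $T_e=I+\lambda vv^\top/|v|^2$. Let $E_e$ be the set of matrices in $\mathcal E$ for which $e$ is $r$-critical.

The substitution $G=ZT_e$ has Jacobian $(1+\lambda)^k$. If $ZT_e\in\mathcal E$, then $|Zv|/|v|\ge1-\xi-\lambda$, and so
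$$\|ZT_e\|^2-\|Z\|^2\ge2\lambda(1-2\xi-2\lambda).$$
The density of $G$ is proportional to $\exp(-k\|G\|^2/2)$. For $Z$ distributed as $G$, it follows that
$$\Pr[G\in E_e]\le\exp\bigl(2k\lambda(\xi+\lambda)\bigr)\Pr[ZT_e\in E_e]\le N^{0.01}\Pr[ZT_e\in E_e].$$
It remains to show that, for every $Z$, the graph $H=\{e\subseteq\mathcal W:ZT_e\in E_e\}$ has $O(N^{7/4}m^{1/4})$ edges.

Every edge of $H$ has original length between $r/(1+\xi)$ and $(1+3\eta)r/(1-\xi)$. Any two of these lengths have ratio at most $1+\kappa$.

Take a 4-cycle in $H$. Let $e$, with vector $v$, be the edge that maximizes $|Zv|$, and let $G=ZT_e$. The endpoints of $e$ lie in different $r$-clusters under $G$. So some other edge $f$ of the cycle, with vector $w$, has $|Gw|>r$. Writing $a=\langle w,v\rangle/|v|^2$, we get
$$(1+\lambda|a|)\,|Zv|\ \ge\ |Gw|\ >\ r\ \ge\ \frac{(1+\lambda)|Zv|}{1+3\eta}.$$
Thus $|a|\ge1-6\eta/\lambda\ge1-\kappa$. For a suitable sign,
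$$|w\mp v|^2\le(4\kappa+\kappa^2)|v|^2\le(r/2200)^2.$$
An endpoint of $f$ outside $e$ therefore lies in one of $O(1)$ balls of radius $r/2200$ determined by the other three vertices.

Hence $H$ has $O(N^3m)$ closed walks of length four, including the degenerate ones. The number of these walks is the sum of the fourth powers of the eigenvalues of $H$, so it is at least $(2|H|/N)^4$. The bound on $|H|$ follows. ∎

### 5.3 Near-ties in separated sets

Theorem 5.3 gives nothing for dense regions. For these we need a general fact about Gaussian processes. It places no restriction on the dimension, the diameter or the offsets.

**Theorem 5.4.** *Let $n\ge2$, and let $\mathcal V\subset\mathbb R^m$ consist of at most $n$ points with pairwise distances at least 1. Let $f_v=b_v+\langle g,v\rangle$, where the $b_v$ are arbitrary reals and $g$ is a standard Gaussian vector. Then the set*
$$\mathcal T=\{v:f_v\ge\max_wf_w-10^{-5}\sqrt{\ln n}\}$$
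*satisfies $\mathbb E|\mathcal T|\le2n^{5/6}$.*

The exponent cannot be below $1/2$, as $\mathcal V=\{1,\dots,n\}$ with $b_v=-v^2/2n$ shows.

The proof samples a point $v$ from a soft maximum. If there are many near-ties, the law of $g$ given $v$ is strongly curved, so by Theorem 3.3 it has small entropy. But $v$ reveals at most $\ln n$ nats about $g$.

*Proof.* Let $A=(\ln n)/10$ and $\beta=e^5\sqrt{32\ln n}$. For $0\le\alpha\le\beta$ and $0\le s\le1$, define a probability vector $p=p(g)$ on $\mathcal V$ and a smooth function $F$ by
$$p_v\propto\exp\bigl(\alpha(b_v+s\langle g,v\rangle)\bigr),\qquad F(\alpha,s)=\mathbb E\sum_v\sqrt{p_v}\ \in[1,\sqrt n].$$

*Choice of parameters.* Fix $(\alpha,s)$ maximizing $(\alpha s)^AF(\alpha,s)$, and write $F=F(\alpha,s)$. Comparison with $(\beta,1)$ gives
$$F(\beta,1)\le F,\qquad\alpha s\ge\beta n^{-1/(2A)}=\sqrt{32\ln n}.\tag{4}$$
Decreasing either parameter cannot increase the objective. Hence
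$$\alpha\,\partial_\alpha\ln F\ge-A,\qquad s\,\partial_s\ln F\ge-A.$$

Let $\varphi$ be the density of $g$. Let $\mu$ be the law of a pair $(v,g)$ with density $\varphi(g)\sqrt{p_v(g)}/F$, and put $L=-\mathbb E_\mu\ln p_v$. With $H$ denoting Shannon entropy, we have $\alpha\,\partial_\alpha\ln p_v=\ln p_v+H(p)$. Therefore
$$\alpha\,\partial_\alpha\ln F=\tfrac12\bigl(\mathbb E_\mu H(p)-L\bigr).$$
Differentiating the density of $sg$ gives $s\,\partial_s\ln F=\mathbb E_\mu|g|^2-m$. Finally, $\mathbb E_\mu\sqrt{p_v}=1/F$, to which we apply Jensen's inequality. Together these give
$$\mathbb E_\mu H(p)\ge L-2A,\qquad\mathbb E_\mu|g|^2\ge m-A,\qquad L\ge2\ln F.\tag{5}$$

*Lower bound on the entropy of $\mu$.* From the density and (5),
$$H(v)+h(g\mid v)=\ln F+\tfrac L2+\tfrac m2\ln2\pi+\tfrac12\mathbb E_\mu|g|^2\ \ge\ \ln F+\tfrac L2-\tfrac A2+\tfrac m2\ln(2\pi e).\tag{6}$$

*Upper bound on the entropy of $\mu$.* Given $v$, the negative logarithm of the density of $g$ has Hessian $I+t^2\Sigma(g)$. Here $\Sigma(g)$ is the covariance matrix of a point drawn from $p(g)$, and $t^2=\alpha^2s^2/2\ge16\ln n$ by (4). We claim that, for every $g$,
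$$\tfrac12\ln\det\bigl(I+t^2\Sigma(g)\bigr)\ge H(p(g))-2.\tag{7}$$

To see this, draw $w$ from $p(g)$ and let $Y=tw+W$, where $W$ is an independent standard Gaussian vector. Gaussians maximize entropy for a given covariance. So the left side of (7) is at least the mutual information $H(p)-H(w\mid Y)$. Since the points are 1-separated, the point nearest to $Y/t$ differs from $w$ with probability at most $ne^{-t^2/8}\le1/n$. Fano's inequality gives $H(w\mid Y)\le\ln2+(\ln n)/n\le2$, which proves (7).

Theorem 3.3, together with (7) and (5), now yields
$$H(v)+h(g\mid v)\le\ln n+\tfrac m2\ln(2\pi e)-(L-2A-2).$$
Combining this with (6) and $L\ge2\ln F$, we get $4\ln F\le\ln n+5A/2+2$. By (4),
$$F(\beta,1)\le e^{1/2}n^{5/16}.$$

*Counting near-ties.* Now take $p$ at the parameters $(\beta,1)$. Let $p_*=\max_vp_v$ and $\gamma=10^{-5}\sqrt{\ln n}$. The sum $\sum_v\sqrt{p_v}$ is at least $1/\sqrt{p_*}$. It is also at least $|\mathcal T|\sqrt{p_*}\,e^{-\beta\gamma/2}$. Multiplying the two bounds gives
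$$\sqrt{|\mathcal T|}\le e^{\beta\gamma/4}\sum_v\sqrt{p_v}.$$
Since $e^{\beta\gamma/4}\le n^{1/48}$, we conclude that
$$\mathbb E|\mathcal T|\le\sqrt n\;\mathbb E\sqrt{|\mathcal T|}\le e^{1/2}n^{1/2+1/48+5/16}\le2n^{5/6}.\qquad∎$$

**Theorem 5.5.** *Fix $P\in\mathcal P$ and a set $\mathcal V\subseteq\mathcal P\setminus\{P\}$ of at most $n$ points, where $2\le n\le N$. Suppose that, in the original metric, the points of $\mathcal V$ are at pairwise distance at least $\delta$ and $\operatorname{diam}\mathcal V\le\operatorname{dist}(P,\mathcal V)/20$. Let*
$$\tau=10^{-7}\delta\sqrt{(\ln n)/k},\qquad\mathcal T=\{Q\in\mathcal V:D(P,Q)\le D(P,\mathcal V)+\tau\}.$$
*Then $\mathbb E[|\mathcal T|\mathbf 1_{\mathcal E}]\le2n^{11/12}$.*

Distances are not linear in $G$. However, once the image of one near-tie is fixed, comparisons with it become linear. We therefore count pairs of near-ties.

*Proof.* Put $P$ at the origin, fix $u\in\mathcal V$, and rescale so that $|u|=1$. Write each $w\in\mathcal V$ as $a_wu+w^\perp$ with $w^\perp\perp u$. Note that $|w-u|\le1/20$.

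Call $w$ *shadowed* if some $w'\in\mathcal V$ has $|w^\perp-w'^\perp|<\delta/10$ and $a_{w'}<a_w$. In that case $z=w-w'$ satisfies $\langle z,u\rangle\ge0.99|z|$, so $\langle z,w+w'\rangle\ge1.88|z|$. On $\mathcal E$ this gives $|Gw|^2-|Gw'|^2\ge1.8\delta$, and hence $|Gw|-|Gw'|\ge0.8\delta>\tau$. Thus, on $\mathcal E$, the set $\mathcal T$ lies in the set $\mathcal V'$ of unshadowed points. The vectors $w^\perp$ for $w\in\mathcal V'$ are at pairwise distance at least $\delta/10$.

Condition on $Gu=R\nu$, where $R>0$ and $|\nu|=1$, and on $G'=(I-\nu\nu^\top)G$. Then
$$h_w:=\langle Gw,\nu\rangle=Ra_w+\langle g,w^\perp\rangle/\sqrt k,$$
where $g$ is a standard Gaussian vector in $u^\perp$. The numbers $\ell_w=\sqrt{\max(0,R^2-|G'w|^2)}$ are fixed by the conditioning.

On $\mathcal E$ we have $|R-1|\le0.01$ and $|Gw-Gu|\le0.06$, so $h_w,\ell_w\ge0.9$. Since $|Gw|^2=h_w^2+|G'w|^2$,
$$h_w-\ell_w=(|Gw|-R)\cdot\frac{|Gw|+R}{h_w+\ell_w},$$
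and the last factor lies in $(0,2]$.

Suppose that $\mathcal E$ holds and $u\in\mathcal T$. Then $h_w-\ell_w\ge-2\tau$ for all $w$, while $h_w-\ell_w\le2\tau$ for $w\in\mathcal T$. So every point of $\mathcal T$ maximizes
$$f_w=-\frac{10\sqrt k}{\delta}\,(h_w-\ell_w)$$
over $\mathcal V'$ up to an error $40\tau\sqrt k/\delta\le10^{-5}\sqrt{\ln n}$.

Under the conditioning, $f$ has the form required by Theorem 5.4, with the 1-separated vectors $-10w^\perp/\delta$. Hence $\mathbb E[|\mathcal T|\,\mathbf 1_{u\in\mathcal T}\mathbf 1_{\mathcal E}]\le2n^{5/6}$. Summing over $u$ gives $\mathbb E[|\mathcal T|^2\mathbf 1_{\mathcal E}]\le2n^{11/6}$. The Cauchy–Schwarz inequality finishes the proof. ∎

## 6 Single Linkage Clustering and Minimum Spanning Tree

Both algorithms run Kruskal's algorithm in *phases* with a fixed ratio $b>1$. Let $r_0$ be the largest power of $b$ strictly below every positive coordinate difference between two projected points. The $r_0$-clusters are singletons.

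For $r=r_0,br_0,b^2r_0,\dots$, phase $r$ starts from the $r$-clusters and produces a list of pairs. The list must contain a closest pair for every two $r$-clusters at distance at most $br$. Kruskal's algorithm, applied to the listed pairs of length at most $br$, then extends the MST and yields the $br$-clusters. We stop when one cluster remains.

Except with probability $1/N$, every coordinate of every vector $G(P-Q)/|P-Q|$ has absolute value between $(kN)^{-3}$ and $(kN)^3$. We may therefore assume that all radii and scales lie in a fixed interval of ratio $2^{O(\Lambda)}$. The phases then come from a fixed set of $O(\Lambda/\log b)$ values of $r$.

### 6.1 Few lines

Here $b=2$. A *task* is a pair of point sets from two different clusters, each set contained in one cell.

> **Algorithm 1: phase $r$ with cells**
>
> 1. Create a task for every two nonempty $r$-cells that are at distance at most $2r$ and belong to different $r$-clusters.
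> 2. For $\delta=r,r/2,\dots,r_0$:
>    - (a) In each task $(\mathcal S,\mathcal S')$, pick any $P_0\in\mathcal S$ and $Q_0\in\mathcal S'$. Let $P_*\in\mathcal S$ be nearest to $Q_0$, and let $Q_*\in\mathcal S'$ be nearest to $P_0$.
>    - (b) For each pair of clusters that has tasks, let $M$ be the minimum of $4r^2$ and the values $D(P_*,Q_*)^2$ of its tasks.
>    - (c) In each task, delete every $P\in\mathcal S$ with $D(P,Q_*)^2>M+2\delta^2$ and every $Q\in\mathcal S'$ with $D(P_*,Q)^2>M+2\delta^2$.
>    - (d) If $\delta>r_0$, split both sides along the $(\delta/2)$-cells and replace the task by all pairs of nonempty parts.
> 3. For each pair of clusters, list a shortest remaining pair, if there is one.

**Theorem 6.1.** *On any set of $N$ distinct points in $\mathbb R^k$, Algorithm 1 yields an MST. If there are $J$ phases, the total time is*
$$2^{O(k)}\Bigl(NJ(J+\log N)+\sum_{P,r,\delta}B(P,r,\delta)\Bigr).$$

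The proof uses the fact that the estimates of step (a) have an error quadratic in $\delta$.

*Proof.* For vectors $p,p_0,q,q_*$ we have
$$|p-q_*|^2-|p-q|^2=|p_0-q_*|^2-|p_0-q|^2-2\langle p-p_0,\,q_*-q\rangle.$$
Hence all $P\in\mathcal S$ and $Q\in\mathcal S'$ satisfy
$$D(P,Q_*)^2\le D(P,Q)^2+2\delta^2,\qquad D(P_*,Q)^2\le D(P,Q)^2+2\delta^2.\tag{8}$$

Consider two clusters at distance $\mu$. If $\mu\le2r$, then $M\ge\mu^2$. By (8), their closest pairs are never deleted. At $\delta=r_0$ each cell holds at most one point, so step 3 lists a closest pair. This proves correctness.

We also have $M\le\mu^2+4\delta^2$. For $\mu\le2r$, this follows by applying (8) twice in a task that contains a closest pair. For $\mu>2r$ it follows from $M\le4r^2$. A point $P$ that survives step (c) therefore satisfies
$$r<D(P,Q_*)\le3r,\qquad D(P,Q_*)^2\le\mu^2+6\delta^2.$$
Every $T$ within distance $r$ of $Q_*$ lies in the cluster of $Q_*$, so $D(P,T)\ge\mu$. Thus $Q_*$ is $(r,\delta)$-tight for $P$. The symmetric statement holds for the other side.

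Different tasks containing $P$ have their other sides in different $\delta$-cells. So $P$ survives in at most $B(P,r,\delta)$ tasks, and it occurs in at most $2^kB(P,r,\delta)$ tasks of the next round. In the first round it occurs in $2^{O(k)}$ tasks. A round costs $2^{O(k)}$ per occurrence. Steps 1 and 3 and the merging cost $2^{O(k)}N\log N$ per phase. ∎

There are $O(\Lambda^2)$ pairs $(r,\delta)$, so Theorem 5.2 gives our first main result.

**Theorem 6.2.** *For every $\mathcal P$ and $k$, Algorithm 1 computes the exact SLC and MST of $G\mathcal P$ in expected time $2^{O(k)}N\log^3(N\Phi)$.*

For a $\sigma$-perturbation, each coordinate of $G(P-Q)/|P-Q|$ has density at most $d^{3/2}/\sigma$. So, except with probability $1/N$, the phases come from a fixed set of $O(\log(dN\Phi/\sigma))$ values. The second part of Theorem 5.2 then gives the following.

**Corollary 6.3.** *For every $\mathcal P\subset\mathbb R^d$, Algorithm 1 computes the exact SLC and MST of a $\sigma$-perturbation of $\mathcal P$ in expected time $(2d)^{O(d)}\sigma^{-d/2}N\log^2(N\Phi/\sigma)$.*

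### 6.2 Logarithmically many lines

Assume first that $\varepsilon\le10^{-10}$, and let $b=1+\eta$. We build the groups of Section 4 and their query structures once.

In phase $r$, a point is *dense* if $\rho_2\le r/1000$, and *sparse* otherwise. A group is *active* if its scale is at most $r/100$. An active group lies inside one $r$-cluster. A group with a dense point has scale below $r/500$, so it is active.

> **Algorithm 2: phase $r$ with hashing**
>
> 1. Hash the sparse points into $O(q^{-1+c_1\eta}\log N)$ independent tables, using Theorem 3.2(a) with $R=br$, $\gamma=\eta$ and $q=N^{-0.01}$. List all colliding pairs whose points lie in different clusters.
> 2. For each point $P$:
>    - (a) For every active group $\mathcal U$ outside the cluster of $P$, obtain $Q_{\mathcal U}$ from Lemma 4.2.
>    - (b) For each cluster $\mathcal C$ containing such groups, let $M_{\mathcal C}$ be the minimum of $D(P,Q_{\mathcal U})$ over them.
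>    - (c) *Scan* each of these groups $\mathcal U\subseteq\mathcal C$ that contains a dense point and satisfies $D(P,Q_{\mathcal U})\le M_{\mathcal C}+\eta\delta_{\mathcal U}$. That is, list $\{P,Q\}$ for all $Q\in\mathcal U$.

**Theorem 6.4.** *There are a constant $c>0$ and a randomized algorithm with the following property. For every $\mathcal P$ and $k$, given only $G\mathcal P$, it computes the exact SLC and MST of $G\mathcal P$ whp, in expected time*
$$\tilde O\bigl(N^{2-c\min(\varepsilon,1)}\bigr),\qquad\text{where }\varepsilon=\sqrt{(\ln N)/k}.$$

We charge step 1 to critical pairs and step 2 to the near-ties of Theorem 5.5. Since the groups depend on $G$, the analysis replaces them by sets defined from the original distances.

*Proof.* Suppose first that $\varepsilon\le10^{-10}$.

*Correctness.* Whp, all of the at most $N^2$ distinct group queries succeed. Also whp, every pair that is sparse in the phase with $r<D(P,Q)\le br$ collides in some table of that phase.

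Let $\{P,Q\}$ be a closest pair of two clusters at distance at most $br$. If both points are sparse, step 1 lists the pair. Otherwise say that $Q$ is dense, with group $\mathcal U$ and cluster $\mathcal C$. Then
$$D(P,Q_{\mathcal U})-\eta\delta_{\mathcal U}\le D(P,Q)\le M_{\mathcal C},$$
so $\mathcal U$ is scanned.

For the running time, we may assume that $\mathcal E$ holds and that no query or table fails. The preprocessing takes time $\tilde O(N^{3/2})$. There are $\tilde O(1)$ phases, so it suffices to bound one fixed phase $r$.

*Hashing.* Every sparse point belongs to the fixed set $\mathcal W=\{Q:\rho_2^\circ(Q)>r/1100\}$. By Lemma 4.1(b), Theorem 5.3 applies to $\mathcal W$ with $m\le s_2\sqrt N=O(N^{3/4})$. The expected number of critical pairs of sparse points is thus $O(N^{1.95})$. Each is listed at most once per table, and there are $\tilde O(N^{0.01})$ tables.

Any other pair from different clusters has distance above $(1+\eta)R$, so it collides with probability at most $q$ per table. After sorting each bucket by cluster, we can list the required pairs in time proportional to their number. Step 1 therefore takes expected time $\tilde O(N^{1.96}+N^2q^{c_1\eta})$.

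*Queries.* Steps 2(a) and 2(b) take time
$$N\cdot O(\Lambda N/s_1)\cdot\tilde O\bigl(s_1^{1-\Omega(\eta)}\bigr)=\tilde O\bigl(N^{2-\Omega(\eta)}\bigr).$$

*Scanning.* We partition the points with $\rho_2^\circ\le r/100$ in four steps, independently of $G$.

1. By Lemma 4.1(a), split them into at most $N/s_2$ sets of original diameter at most $r/25$, each inside a block.
2. Split each set according to the power of two $\delta$ with $\delta/2<\rho_1^\circ\le\delta$.
3. Each point now has fewer than $s_1$ points of its set within distance $\delta/2$. By greedy coloring, split each set into at most $s_1$ sets with pairwise distances above $\delta/2$.
4. Cut these into as few pieces of at most $n=\lceil N^{0.24}\rceil$ points as possible.

The number of pieces is $O(\Lambda s_1N/s_2+N/n)=O(\Lambda N^{0.76})$.

Suppose that $P$ scans a group $\mathcal U\subseteq\mathcal C$. Then $\delta_{\mathcal U}\le r/500$ and $\rho_2(Q_{\mathcal U})\le r/1000+4\delta_{\mathcal U}\le0.009r$. So $Q_{\mathcal U}$ lies in some piece $\mathcal V$, whose parameter $\delta$ satisfies $\delta_{\mathcal U}\le2\delta$.

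This piece has projected diameter below $r$, so it lies in $\mathcal C$. Hence $D(P,\mathcal V)>r$, and in the original metric $\operatorname{diam}\mathcal V\le\operatorname{dist}(P,\mathcal V)/20$.

Every $T\in\mathcal V$ has $\rho_1^\circ(T)\le2\rho_1^\circ(Q_{\mathcal U})$, and therefore $\rho_1(T)\le4\delta_{\mathcal U}$. The group of $T$ thus has scale at most $4\delta_{\mathcal U}\le r/100$, so it was queried. It follows that $M_{\mathcal C}\le D(P,T)+4\eta\delta_{\mathcal U}$. The scanning rule now gives
$$D(P,Q_{\mathcal U})\le D(P,\mathcal V)+10\eta\delta\le D(P,\mathcal V)+10^{-7}\,\tfrac\delta2\sqrt{(\ln n)/k}.$$

So $Q_{\mathcal U}$ is one of the near-ties counted by Theorem 5.5, applied with separation $\delta/2$. Different groups give different points. In expectation, $P$ therefore scans
$$O(\Lambda N^{0.76}\,n^{11/12})=O(\Lambda N^{0.98})$$
groups, each of at most $s_1$ points. Summed over $P$, scanning takes expected time $\tilde O(N^{1.99})$.

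Sorting the listed pairs adds a logarithmic factor. Since $\eta=10^{-12}\varepsilon$, this proves the theorem for $\varepsilon\le10^{-10}$.

*Fewer lines.* Now let $k<10^{20}\ln N$. If $k$ is at most a sufficiently small constant times $\ln N$, Theorem 6.2 gives time $\tilde O(N^{3/2})$.

Otherwise, let $N'=\exp(10^{-20}k)=N^{\Omega(1)}$. Split the input by index into parts of between $N'/4$ and $N'/2$ points. The case already proved applies to the union of any two parts, with the failure probabilities of the hashing set in terms of $N$. Each union takes expected time $\tilde O(N'^{\,2-\Omega(1)})$.

Together, the resulting trees have $O(N^2/N')$ edges. They contain an MST of all the points, because every pair is joined in them by a path of edges no longer than the pair itself. The total expected time is $\tilde O(N^{2-\Omega(1)})$. ∎

## 7 Limits of the Approach

The saving in Theorem 6.4 shrinks as $k/\ln N$ grows. Conditionally, this is necessary. OVH states that for every $\beta>0$ there is a constant $C$ such that no bounded-error algorithm detects an orthogonal pair among $N$ vectors of $\{0,1\}^{C\log N}$ in time $O(N^{2-\beta})$.

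**Theorem 7.1.** *Assume OVH. For every $\beta>0$ there is a constant $C$ such that, for $k=\lceil C\ln N\rceil$, no algorithm computes an MST of $G\mathcal P$ with probability $0.9$ in expected time $O(N^{2-\beta})$. This holds even for inputs $\mathcal P\subseteq\{0,1\}^{O(\log N)}$.*

This is a direct consequence of Rubinstein's theorem [17].

*Proof.* We may assume $\beta<1$. By [17], there is a $\gamma>0$ such that a $(1+\gamma)$-approximate closest red–blue pair in $\{0,1\}^{O(\log N)}$ cannot be found in time $O(N^{2-\beta})$. A point of both colors is detected by sorting, so assume there is none.

Choose $C$ so that $\xi<1$ and $(1+\xi)/(1-\xi)\le1+\gamma$. An MST of $G\mathcal P$ contains a shortest projected red–blue edge. On $\mathcal E$, this edge is a $(1+\gamma)$-approximate solution for the original points. Stopping the algorithm after ten times its expected time bound leaves success probability above $2/3$, a contradiction. ∎

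Our guarantees of exactness concern the projected points, and our time bounds require an input chosen independently of $G$. The constant $c$ in Theorem 6.4 is very small, and we make no claim about practical speed. Average linkage, which [19] also treats, is not covered. Its distances are averages over clusters that themselves depend on $G$, so the counts of Section 5 do not apply to them.
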